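# How Far Can Isotonic Regression Be Decomposed? Tight Size Bounds in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower bound is presented on the size of exact formulations of the isotonic constraints. A formulation may use auxiliary variables, linear equations and arbitrary convex constraints on at most $k$ variables each, but may not depend on the responses. For $n$ uniformly random points in the plane, we prove that with high probability the smallest total size is $\Theta(n\log n/\log 4k)$ for all $1\le k\le n$. In particular, no linear formulation of the partitioning step of Luss, Rosset and Shahar asymptotically saves more than a factor $8\ln 2<6$ in the expected number of inequalities. The lower bound holds in every fixed dimension of at least two, although we match it only in the plane. For every planar design with distinct coordinates, we also show that a binary search tree algorithm produces a linear formulation within a factor $O(\log\log n)$ of the smallest.

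## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^p$ be covariate vectors, ordered coordinatewise by $\preceq$, with responses $y_1,\dots,y_n$. Let $\mathcal I$ be the set of pairs $(i,j)$ with $x_i\prec x_j$ and no observation between them. Isotonic regression projects $y$ onto the cone

$$
\mathcal K=\{v\in\mathbb R^n: v_i\le v_j\ \ \forall (i,j)\in\mathcal I\}. \tag{1}
$$

Luss, Rosset and Shahar [1] compute this projection by recursive partitioning. Each split is found by a linear program, the first of which is

$$
\text{maximize } z^Tv\quad\text{subject to}\quad v\in\mathcal P=\mathcal K\cap[-1,1]^n, \tag{2}
$$

where $z$ is the centered response. Size is a main obstacle in [1]. More than $10^7$ constraints remain after the redundant ones are removed, and large instances are broken into subproblems of bounded size. We ask how much a better formulation could save.

We allow a broad class of formulations. A *decomposition* consists of affine maps $\pi:\mathbb R^N\to\mathbb R^n$ and $A_t:\mathbb R^N\to\mathbb R^{k_t}$, and convex sets $C_t\subseteq\mathbb R^{k_t}$, such that

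$$
Q=\{q: A_tq\in C_t,\ t=1,\dots,r\}\qquad\text{satisfies}\qquad \mathcal P\subseteq\pi(Q)\subseteq\mathcal K. \tag{3}
$$

This covers formulations of both (1) and (2). We call constraint $t$ a *subproblem* with $k_t\ge1$ variables, and $\sum_tk_t$ the *size* of the decomposition. Auxiliary variables are free. So are linear equations, since their solution set can be parametrized. The internal complexity of $C_t$ is not charged either. A linear program with $r$ inequalities is a decomposition with $r$ subproblems and all $k_t=1$.

Auxiliary variables are known to help. Stout [2] adds artificial points to reduce any design in fixed dimension to $O(n\log^{p-1}n)$ order constraints, whereas $|\mathcal I|$ can be quadratic. For formulations consisting only of order constraints between pairs of variables, Berman et al. [3, Section 4.1] prove an $\Omega(n\log n)$ bound on random planar designs. They count certain pairs called jumps, which are essentially the alternations in Wilber's lower bound for search trees [4]. Their proof follows paths in the constraint graph, and a general linear program has no such graph.

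Less is known for general linear programs. The bound of Aprile et al. [5] for bipartite stable set polytopes gives $\Omega(n\log n)$ inequalities when the order is the incidence order of a projective plane. Those orders do not embed in any fixed dimension. Counting faces, which settles the permutahedron [6], is too weak for random planar designs. A face of $\mathcal P$ is determined by at most $n$ tight constraints, so the logarithm of the number of faces is $O(n\log\log n)$ when $|\mathcal I|=O(n\log n)$. To our knowledge, no bound of order $n\log n$ was known for general linear formulations in dimensions two and three, the dimensions of the decomposition experiments in [1].

### 1.1 Contribution

Our main result is that every decomposition satisfies

$$
\sum_{t=1}^r k_t\log(4k_t)\ \ge\ J, \tag{4}
$$

where $J$ is the number of jumps of the design, defined in Section 2.2. The quantity $J$ is taken from [3, 4]. What is new is that it bounds arbitrary linear and convex formulations, with the correct dependence on the subproblem size. The proof replaces paths by a dimension count.

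Inequality (4) is tight up to a constant factor on random planar designs, at every subproblem size. For linear programs, (4) and the trivial bound $n$ are together tight up to $O(\log\log n)$ on every planar design with distinct coordinates.

These results concern formulations that serve all responses. They do not bound the running time of methods that discard variables after seeing $y$, such as Algorithm 2 of [1].

Section 2 proves (4). Section 3 gives the upper bounds. Section 4 evaluates both on random designs and on an explicit one, and Section 5 concludes.

### Notation

We assume that $p\ge2$, that $n\ge4$, and that no two observations agree in their first coordinate or in their second. Logarithms are to base 2 unless written $\ln$, and $0\log0=0$. A set $U$ of observations is an *upper set* if $i\in U$ and $x_i\preceq x_j$ imply $j\in U$. In that case $2\cdot\mathbf 1_U-\mathbf 1\in\mathcal P$. For a vector $w$ and a set $S$ of coordinates, $w|_S$ is $w$ with its entries outside $S$ set to zero, and the same notation applies to subspaces.

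Let $\sigma_k$ be the least size of a decomposition with $\pi(Q)=\mathcal P$ and all $k_t\le k$. Let $\operatorname{xc}(\mathcal P)\ge\sigma_1$ be the least number of inequalities in a linear one.

## 2 Lower Bound

We first show that a decomposition divides the slack of each isotonic constraint among its subproblems. We then partition the observations recursively and bound how much a subproblem can be involved on both sides of a split. These two facts together give (4).

### 2.1 Structure

Let $E$ be any set of pairs $(i,j)$ with $x_i\prec x_j$. The *slack vector* $s(U)\in\{0,1\}^E$ of an upper set $U$ is

$$
s(U)_{(i,j)}=\mathbf 1_U(j)-\mathbf 1_U(i).
$$

The next lemma is a form of the factorization theorems of Yannakakis [7] and of Gouveia, Parrilo and Thomas [8]. We include a proof because we assume no regularity of the sets $C_t$.

**Lemma 1** *For any decomposition there are subspaces $W_t\subseteq\mathbb R^E$ with $\dim W_t\le k_t$ such that, for every upper set $U$, we can write*

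$$
s(U)=\sum_t s_t(U),\qquad s_t(U)\in W_t,\qquad s_t(U)\ge0 .
$$

**Proof.** Some point of $Q$ is mapped by $\pi$ to $0\in\mathcal P$. Move the origin to that point and translate the sets $C_t$, so that $0\in Q$ and all the maps are linear.

Take $\bar q$ in the relative interior of $Q$. Every point of a convex set lies in the relative interior of one of its faces [9, Theorem 18.2]. Let $C'_t$ be this face of $C_t$ for the point $A_t\bar q$. For any $q\in Q$, the segment from $q$ to $\bar q$ extends beyond $\bar q$ within $Q$, so $A_tq\in C'_t$ by the definition of a face. Hence $Q=\bigcap_tQ_t$, where $Q_t=A_t^{-1}C'_t$. Moreover, $\bar q$ lies in the relative interior of every $Q_t$ [9, Theorem 6.7].

When the relative interiors of finitely many convex sets meet, the normal cone of their intersection is the sum of their normal cones [9, Corollary 23.8.1]. We apply this at $0$. For $e=(i,j)\in E$, the linear function $\ell_e(q)=\frac12(\pi(q)_j-\pi(q)_i)$ is nonnegative on $Q$. Therefore $\ell_e=\sum_t\ell_{t,e}$, with each $\ell_{t,e}$ linear and nonnegative on $Q_t$.

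Since $Q_t$ contains the subspace $\ker A_t$, each $\ell_{t,e}$ vanishes there. The map $L_tq=(\ell_{t,e}(q))_{e\in E}$ thus has rank at most $k_t$. Let $W_t$ be its image. Finally, choose $q_U\in Q$ with $\pi(q_U)=2\cdot\mathbf 1_U-\mathbf 1$, and set $s_t(U)=L_tq_U$. ∎

### 2.2 Partitioning

Sort the observations by their first coordinate. A *partition tree* starts with all observations in one group. It splits every group $G$ of two or more observations into a nonempty left part $G^-$ and a nonempty right part $G^+$, both consecutive in this order.

A *jump of $G$* is a pair $(i,j)$ such that

- $i\in G^-$ and $j\in G^+$;
- $j$ immediately follows $i$ when $G$ is sorted by the second coordinate;
- $x_i\prec x_j$, which is automatic when $p=2$.

Fix a partition tree. From now on $E$ is the set of all its jumps and $J=|E|$. Each jump belongs to exactly one group.

Let $D(G)$ be the set of jumps of $G$ and of its descendants. Let $O(G)$ be the set of jumps of groups disjoint from $G$. All other jumps belong to proper ancestors of $G$. Note that

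$$
O(G^+)=O(G)\cup D(G^-),\qquad O(G^-)=O(G)\cup D(G^+). \tag{5}
$$

For a subspace $W\subseteq\mathbb R^E$, define

$$
W(G)=\{w\in W: w|_{O(G)}=0\},\qquad \alpha_W^\pm(G)=\dim\big(W(G)|_{D(G^\pm)}\big).
$$

The numbers $\alpha_W^\pm(G)$ measure how much of $W(G)$ is visible on each side of the split. The next lemma shows that they are seldom both large.

**Lemma 2** *If $\dim W\le k$ with $k\ge1$, then, summing over all groups that are split,*

$$
\sum_G\min\{\alpha_W^-(G),\alpha_W^+(G)\}\ \le\ k+k\log k .
$$

**Proof.** Put $\rho(G)=\dim\big(W(G)|_{D(G)}\big)\le k$. The space $W(G)|_{D(G^-)\cup D(G^+)}$ has dimension at most $\rho(G)$. Its restriction to $D(G^-)$ has an image of dimension $\alpha_W^-(G)$. By (5), the kernel of that restriction is $W(G^+)|_{D(G^+)}$. This and the symmetric argument give

$$
\alpha_W^-(G)+\rho(G^+)\le\rho(G),\qquad \alpha_W^+(G)+\rho(G^-)\le\rho(G). \tag{6}
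$$

Also $\rho(G^-)\le\alpha_W^-(G)$, because $W(G^-)\subseteq W(G)$. Hence $\rho(G^-)+\rho(G^+)\le\rho(G)$.

We show by induction that the sum over $G$ and its descendants is at most $\rho+\rho\log\rho$, where $\rho=\rho(G)$. For a single observation both sides are zero. Otherwise let $a\ge b$ be the two values $\rho(G^\pm)$. By (6), the term for $G$ is at most $\rho-a$. The sum is therefore at most

$$
(\rho-a)+(a+a\log a)+(b+b\log b)=\rho+a\log a+b\log(2b)\le\rho+\rho\log\rho,
$$

where the last step uses $2b\le a+b\le\rho$. Taking $G$ to be the root proves the lemma. ∎

### 2.3 The bound

We now construct one linearly independent vector for each jump, inside a space whose dimension is controlled by Lemma 2.

**Theorem 3** *For every partition tree, every decomposition satisfies $\sum_tk_t\log(4k_t)\ge J$. In particular,*

$$
\sigma_k\ge\frac{J}{\log 4k},\qquad \operatorname{xc}(\mathcal P)\ge\frac J2 .
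$$

**Proof.** Take $W_t$ and $s_t$ from Lemma 1. At a group $G$ that is split, call subproblem $t$ *left* if $\alpha^+_{W_t}(G)\le\alpha^-_{W_t}(G)$, and *right* otherwise. Set

$$
Z_t(G)=\begin{cases}W_t(G)|_{D(G^+)}&\text{if $t$ is left,}\\ W_t(G)|_{D(G^-)}&\text{if $t$ is right,}\end{cases}
\qquad\quad
\mathcal S=\sum_tW_t+\sum_t\sum_GZ_t(G).
$$

The dimension of $Z_t(G)$ is the minimum appearing in Lemma 2, so

$$
\dim\mathcal S\le\sum_t(2k_t+k_t\log k_t)=\sum_tk_t\log(4k_t). \tag{7}
$$

We claim that, for every jump $f$ of a group $G$, there is a vector $w_f\in\mathcal S$ that is nonzero at $f$ and whose other nonzero entries lie at jumps of proper ancestors of $G$. If the jumps are ordered by the depth of their groups, these vectors form a triangular matrix with nonzero diagonal. The claim thus gives $\dim\mathcal S\ge J$, and the theorem follows from (7).

To prove the claim, write $f=(i,j)$. Let $U_0$ consist of all observations to the right of $G$, together with those in $G$ whose second coordinate exceeds that of $j$. Put

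$$
U_1=U_0\cup\{j\},\qquad U_2=U_0\cup\{i,j\}.
$$

Each of these three sets consists of the observations to the right of $G$ and a final segment of $G$ in the order of the second coordinate. Each is therefore an upper set.

All three slack vectors vanish on $O(G)$, since a group disjoint from $G$ lies wholly to its left or wholly to its right. Among the jumps of $G$, the vector $s(U_1)$ is nonzero only at $f$. A jump of $G$ with nonzero slack under $U_0$ would have to start at $j$, which is impossible because $j\in G^+$. Under $U_2$ it would have to end at $i$, which is impossible because $i\in G^-$.

By nonnegativity, every summand $s_t(U_h)$ inherits these zeros. Thus $s_t(U_h)\in W_t(G)$ for $h=0,1,2$. On the jumps of $G$, the only entries of these vectors that can be nonzero are the numbers $s_t(U_1)_f$, which sum to one.

Suppose that the left subproblems contribute a positive part of this sum. Let $d_t=s_t(U_1)-s_t(U_0)\in W_t(G)$, and define

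$$
w_f=\sum_{t\text{ left}}\big(d_t-d_t|_{D(G^+)}\big)+\sum_{t\text{ right}}d_t|_{D(G^-)}\ \in\ \mathcal S .
$$

This vector vanishes on $O(G)$ and on $D(G^+)$. Among the jumps of $G$, it is positive at $f$ and zero elsewhere. On $D(G^-)$ it agrees with

$$
\sum_td_t=s(U_1)-s(U_0).
$$

This difference is supported on pairs containing $j$. No jump in $D(G^-)$ contains $j$, so $w_f$ vanishes there too, as required.

Otherwise the right subproblems contribute a positive part. Let $d_t=s_t(U_1)-s_t(U_2)$, and define

$$
w_f=\sum_{t\text{ right}}\big(d_t-d_t|_{D(G^-)}\big)+\sum_{t\text{ left}}d_t|_{D(G^+)}\ \in\ \mathcal S .
$$

The same checks apply, since $s(U_1)-s(U_2)$ is supported on pairs containing $i$ and no jump in $D(G^+)$ contains $i$. This proves the claim. ∎

The theorem also applies to second-order cone programs with large cones. By nesting norms, a second-order cone of dimension $m\ge3$ can be written with $m-2$ cones of dimension three. The total cone dimension of any such formulation is therefore $\Omega(J)$.

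## 3 Small formulations in the plane

Throughout this section $p=2$. We give two constructions, one for subproblems of a prescribed size and one that adapts to the design. Both add artificial points, and both use the fact that any $v\in\mathcal P$ extends to the isotonic function

$$
\xi\mapsto\max\big(\{-1\}\cup\{v_i:x_i\preceq\xi\}\big),\qquad \xi\in\mathbb R^2. \tag{8}
$$

### 3.1 Large subproblems

The first construction is a multiway version of the divide-and-conquer idea in [2], arranged as in distribution sweeping [10].

**Proposition 4** *For every planar design and every integer $b\ge2$, we have $\sigma_{3b}\le3n\lceil\log_bn\rceil$. Consequently $\sigma_k=O(n\log n/\log4k)$ uniformly for $1\le k\le n$.*

**Proof.** Recursively split each group of $m\ge2$ observations by first coordinate into $\min(b,m)$ parts of nearly equal size. There are at most $\lceil\log_bn\rceil$ levels of splits.

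For each group that is split, draw a vertical line between adjacent parts. Sort the group by second coordinate and cut it into runs of $b$ observations, the last possibly shorter. Draw a horizontal line between adjacent runs, and place an artificial point with its own variable at each crossing of these lines.

Each run gives one subproblem. Its variables are those of the run and those of the artificial points on the at most two horizontal lines bounding it. It requires their values to be isotonic and to lie in $[-1,1]$. A subproblem has at most $3b$ variables, and the group contributes size at most

$$
m+2(b-1)(\lceil m/b\rceil-1)\le3m .
$$

Each level therefore contributes at most $3n$.

By (8), every $v\in\mathcal P$ extends to a feasible point. Conversely, take a feasible point and a pair $x_i\prec x_j$, and consider the group whose split separates them. If $i$ and $j$ lie in the same run, its subproblem gives $v_i\le v_j$. Otherwise choose a vertical line between them. The artificial points on that line provide an increasing chain from $x_i$ to $x_j$ in which consecutive points share a subproblem. Again $v_i\le v_j$, so the projection is exactly $\mathcal P$.

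For $k\ge6$, take $b=\lfloor k/3\rfloor$. For $k<6$, take $b=2$ and replace each subproblem by its boundedly many linear inequalities. ∎

### 3.2 Network formulations from search trees

Some designs need far fewer than $n\log n$ inequalities. To treat each design separately, replace the coordinates by their ranks and read an observation $(a,b)$ as a search for key $a$ at time $b$. The cost of serving these searches in a binary search tree with rotations is the total number of nodes touched. Let $\mathrm{OPT}$ be the least possible cost. We use two published results.

(a) In any execution, the pairs (key touched, time) form a set that contains the design and has the following property. The closed rectangle spanned by any two of its points in different rows and columns contains a third [11].

(b) Tango trees serve these $n$ searches at cost $O((n+\mathrm{IB})\log\log n)$ [12]. Here $\mathrm{IB}$ is defined from a fixed balanced search tree on the keys. For each key $a$, one counts the alternations of the searches between two regions, namely $a$ with its left subtree and the right subtree of $a$. These counts are then summed.

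Upper bounds from (a) are the familiar passage from search trees to Manhattan networks [13]. Theorem 3 shows that no linear program does much better.

**Theorem 5** *For every planar design, the Tango tree execution yields a formulation of $\mathcal P$ with $O(\operatorname{xc}(\mathcal P)\log\log n)$ inequalities, each an order constraint or a bound on one variable. Moreover, for an absolute constant $c>0$,*

$$
\frac{c\,\mathrm{OPT}}{\log\log n}\le\operatorname{xc}(\mathcal P)\le4\,\mathrm{OPT}.
$$

**Proof.** Given an execution of cost $M\ge n$, assign a variable to each point of the set in (a). Impose order constraints between consecutive points of each row and each column, and bound the $n$ original variables by $\pm1$. This uses at most $2M+2n\le4M$ inequalities.

These constraints imply the order constraint for every comparable pair. This is immediate for a pair in one row or column. For any other pair it follows from (a) by induction on their $\ell_1$ distance. Together with (8), this shows that the projection is $\mathcal P$. Hence $\operatorname{xc}(\mathcal P)\le4\,\mathrm{OPT}$.

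Now form a partition tree from the balanced tree in (b), letting each key $a<n$ split its group between $a$ and $a+1$. The two parts contain the two regions of $a$, and key $n$ contributes no alternations. Within a group, the switches from the left part to the right part are exactly the jumps. The switches in the other direction number at most one more. Thus $\mathrm{IB}\le2J+n$.

Theorem 3 gives $J\le2\operatorname{xc}(\mathcal P)$. Also $n\le\operatorname{xc}(\mathcal P)$. Indeed, a polyhedron with $r$ inequalities is invariant under translation by a subspace of codimension at most $r$, so any bounded affine image of it has dimension at most $r$, while $\mathcal P$ has dimension $n$.

By (b), the Tango execution therefore costs $O(\operatorname{xc}(\mathcal P)\log\log n)$. Its cost is at least $\mathrm{OPT}$, which proves both remaining statements. ∎

## 4 Complexity on random and explicit designs

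We now evaluate the bounds for uniformly distributed covariates, the design simulated in [1].

**Corollary 6** *Let $x_1,\dots,x_n$ be independent and uniform in a cube of fixed dimension $p\ge2$. With probability at least $1-\exp\!\big(-n/(2\lceil\log n\rceil^2)\big)$, every decomposition satisfies*

$$
\sum_tk_t\log(4k_t)\ \ge\ 2^{-p}\,n\log n-2n. \tag{9}
$$

*For $p=2$, with probability tending to one,*

$$
\sigma_k=\Theta\!\left(\frac{n\log n}{\log4k}\right)\quad\text{simultaneously for all }1\le k\le n .
$$

*Also for $p=2$, the expected number $\mathbb E|\mathcal I|+2n$ of inequalities in (2) is at most $(8\ln2+o(1))\,\mathbb E\operatorname{xc}(\mathcal P)$.*

**Proof.** Condition on the first coordinates, and take the partition tree that splits each group as evenly as possible. Consider a group $G$ of size $m$, with $i\in G^-$ and $j\in G^+$. The probability that $j$ immediately follows $i$ in the second coordinate is $1/m$. Independently, the other $p-2$ coordinates are in the required order with probability $2^{2-p}$. The expected number of jumps of $G$ is ther$$
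2^{2-p}\,|G^-|\,|G^+|/m\ \ge\ 2^{-p}(m-1).
$$

There are $n-1$ groups that are split. Their sizes sum to the total depth of the leaves, which is at least $n\log n$. Hence $\mathbb EJ\ge2^{-p}n\log n-n$.

Deleting an observation from the sorted list of a group destroys at most one jump and creates at most one. The same holds for an insertion. Changing the last $p-1$ coordinates of one observation therefore changes $J$ by at most $2\lceil\log n\rceil$. The bounded differences inequality gives

$$
\Pr(J\le\mathbb EJ-n)\le\exp\!\big(-n/(2\lceil\log n\rceil^2)\big).
$$

Theorem 3 now proves (9), and Proposition 4 matches it when $p=2$.

Finally, let $p=2$ and consider two observations whose ranks in the first coordinate differ by $g$. They form a pair of $\mathcal I$ exactly when the right one immediately follows the left one in the second coordinate, among the $g+1$ observations in their range. This has probability $1/(g+1)$, so

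$$
\mathbb E|\mathcal I|=\sum_{g=1}^{n-1}\frac{n-g}{g+1}\le n\ln n .
$$

By (9), $\mathbb E\operatorname{xc}(\mathcal P)\ge(\frac18-o(1))\,n\log n$, which gives the last statement. ∎

An explicit example is the bit-reversal design, which is also the hard sequence in [4]. Let $n=2^h$ and take the points $(a,\operatorname{rev}(a))$ for $0\le a<n$, where $\operatorname{rev}$ reverses the $h$ binary digits. In every group of the balanced partition tree, sorting by the second coordinate alternates between the two halves, starting on the left. Thus $J=\frac12n\log n$, and every linear formulation has at least $\frac14n\log n$ inequalities.

## 5 Conclusion

On random planar designs, the formulation used in [1] already has the optimal order of size. Auxiliary variables and convex constraints on boundedly many variables save only a constant factor. Subproblems with $k$ variables save a factor of order $\log 4k$ and no more, so linear total size requires subproblems with $n^{\Omega(1)}$ variables.

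Two gaps remain. For random designs with $p\ge3$, our $\Omega(n\log n)$ bound on the number of inequalities does not match the $O(n\log^{p-1}n)$ of [2], and in dimension three they differ by one logarithm. For individual planar designs, we do not know whether the factor $\log\log n$ in Theorem 5 is needed.
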